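# Max-Min Fairness on Infinite Graphs: Uniqueness, Recurrence and Effective Conductance

Claude

*Autonomous unpublished manuscript*

## Abstract

Among finitely many users, a max-min fair allocation is unique whenever it exists. The definition makes sense for infinitely many users as well, and we ask whether uniqueness survives. We study networks in which every flow uses two resources and every resource serves finitely many flows, so that resources and flows are the vertices and edges of a graph. A resource may be an ordinary link or any polymatroid constraint.

First, we show that a max-min fair allocation always exists, and that it is unique if the random walk on the graph is recurrent. For connected bipartite networks of ordinary links, uniqueness holds for all capacities if and only if the walk is recurrent. Thus it holds on the square lattice and fails on the cubic lattice. Second, we bound the relative change of the rates at a resource, under changes of the capacities, by an effective conductance. For bipartite networks of links, with the capacity of that resource held fixed, the bound is exactly the worst case.

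Third, we show that on finite networks a relative error $\eta$ in the capacities causes a mean-square relative error of at most $2\eta$ in the rates. For finite networks of links, this approach gives mean-square convergence rates for utility fairness and for a parallel form of water-filling, independent of size, degrees and capacities. Finally, for lattices of links with stationary random capacities, uniqueness holds almost surely in every dimension. Examples show that the recurrence criterion needs both bipartiteness and the limit of two resources per flow.

## 1 Introduction

### 1.1 Max-min Fairness

An allocation is max-min fair if a user can gain only at the expense of another user who has no more than it has [6]. Radunović and Le Boudec [13] treat this notion as a property of the set of feasible allocations. They prove that a max-min fair vector exists on every compact convex subset of $\mathbb R^N$, recall that there is never more than one, and show that water-filling finds it when the set has the free-disposal property.

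All of these arguments begin with a user whose rate is smallest. The definition itself needs no such user, and it can be read unchanged when the users are infinitely many. Does it still single out one allocation?

The question also concerns large finite networks. If an infinite network has two fair allocations, then the fair rates in the middle of a finite piece depend on the conditions at its boundary, however distant the boundary is.

### 1.2 Sensitivity and Infinite Networks

It is known that max-min fair rates can be very sensitive. Afek, Mansour and Ostfeld [2] show that a small change can be amplified by a factor exponential in the number of flows. Ros-Giralt et al. [16] compute the derivatives of the rates at given capacities by following chains of bottlenecks. Ros and Tsai [15] bound the convergence time of a distributed protocol by the length of such chains, which can grow with the network. Utility-fair rates converge to max-min fair rates on each fixed single-path network [11], but on general polytopes the analogous convergence for exponential utilities can be arbitrarily slow [1].

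The closest work on infinite networks concerns load balancing, which is a min-max problem. Hajek [8] studies balanced loads on infinite networks and proves their uniqueness on rectangular lattices. Anantharam and Salez [4] extend balanced loads to unimodular random graphs. For minimum-cost flows with smooth, strongly convex costs, Rebeschini and Tatikonda [14] express sensitivity through the Green function of a random walk. Their walk is defined by the Hessian of the objective, and max-min fairness has no such objective.

We know of no earlier criterion for the uniqueness of max-min fair rates on an infinite network, and of no earlier connection between these rates and recurrence.

### 1.3 Flows That Use Two Resources

In many applications each flow uses exactly two resources. In a switch they are an input port and an output port. In a network with an uncongested core they are the sender's uplink and the receiver's downlink. In the wireless model of [18] they are the transceivers at the two ends of a hop. We draw such a network as a graph, with a vertex for each resource and an edge for each flow.

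### 1.4 When Uniqueness Does Not Hold

Take the infinite tree in which every vertex has degree 3, and choose a root. Let each vertex at depth $j$ be a link of capacity $3\cdot 2^{-j}$. Give the same rate to all flows between depths $j$ and $j+1$, according to either of the sequences

$$1,\ \tfrac14,\ \tfrac14,\ \tfrac1{16},\ \tfrac1{16},\dots \qquad\text{or}\qquad \tfrac12,\ \tfrac12,\ \tfrac18,\ \tfrac18,\ \tfrac1{32},\dots$$

Both allocations are feasible. In the first, every link at even depth is full and is shared equally by its three flows. In the second, the same holds at odd depths. In both, every flow has a bottleneck, so both are max-min fair.

The explanation is that $2^{-j}$ is a positive superharmonic function on the tree: its value at each vertex is at least the average over the neighbours. Non-constant functions of this kind exist exactly on transient graphs. We shall see that when there is no such function, uniqueness cannot fail in any other way.

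### 1.5 Our Findings

All our theorems assume two resources per flow and finitely many flows per resource.

The main finding is a criterion for uniqueness (Theorem 2). On a recurrent graph the max-min fair allocation is unique, for arbitrary capacities and arbitrary polymatroid resources. On a transient bipartite network of links, some capacities admit two fair allocations.

The criterion follows from a formula for sensitivity (Theorem 1). Regard the flows as resistors, and connect each resource to the ground by a conductance proportional to the uncertainty in its capacity. The effective conductance from a resource to the ground then bounds the relative change of the rates there. For bipartite networks of links, with the capacity of that resource held fixed, the bound cannot be improved on any graph or for any pattern of uncertainty.

The remaining findings concern the average flow, which is stable even on transient graphs. On finite networks we prove a mean-square bound with the best constant (Theorem 3). For finite networks of links, we obtain mean-square convergence rates that do not depend on the network (Corollary 1 and Theorem 4). For unimodular random networks of links with finite mean weighted degree, we prove almost sure uniqueness (Theorem 5).

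### 1.6 Organization of The Paper

Section 2 gives the model and the results on existence, sensitivity and uniqueness. Section 3 treats parallel water-filling and random capacities. Section 4 contains examples, including two that mark the limits of the criterion. Section 5 concludes. The appendix contains the proofs.

## 2 Max-Min Fairness on Graphs

### 2.1 Definitions and Existence

Let $G=(V,E)$ be a finite or countable graph. Parallel edges are allowed, but loops and isolated vertices are not. Vertices are called *resources* and edges are called *flows*. The set $E_v$ of flows at each resource $v$ is finite.

Each flow has a weight $w_e>0$, the amount of resource it consumes per unit of rate. We write

$$W_v=\sum_{e\in E_v}w_e,\qquad x[S]=\sum_{e\in S}w_ex_e .$$

Each resource has a capacity $c_v\in(0,\infty)$ and a function $\rho_v$ on the subsets of $E_v$. This function is zero on the empty set, positive on all other sets, non-decreasing, and submodular:

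$$\rho_v(S\cup S')+\rho_v(S\cap S')\le\rho_v(S)+\rho_v(S').$$

The feasible set is

$$\mathcal X(c)=\{x\in[0,\infty)^E:\ x[S]\le c_v\rho_v(S)\text{ for all }v\in V,\ S\subseteq E_v\}. \tag{1}$$

It is convex, compact in the product topology, and has the free-disposal property.

A resource is a *link* if $\rho_v(S)=1$ for every non-empty $S$. Its constraints then reduce to $x[E_v]\le c_v$. A *link network* is a network in which all resources are links.

**Definition 1** [6, 13] *A vector $x\in\mathcal X(c)$ is max-min fair if, for every $y\in\mathcal X(c)$ and every flow $e$ with $y_e>x_e$, there is a flow $f$ with $y_f<x_f\le x_e$.*

A set $S\subseteq E_v$ is *tight at $v$* if $x[S]=c_v\rho_v(S)$. A *bottleneck* for $e$ is a set that is tight at an end of $e$, contains $e$, and contains no flow of larger rate.

**Definition 2** *Numbers $r_{ve}\in(0,\infty]$, for $v\in V$ and $e\in E_v$, are levels for $x\in\mathcal X(c)$ if*

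1. *$x_e=\min(r_{ue},r_{ve})$ for every flow $e=uv$, and*
2. *for every $v$ and every finite $s$, the set $\{e\in E_v:r_{ve}\le s\}$ is tight at $v$.*

The following proposition extends the usual bottleneck argument (see [6] for links and [17] for a polymatroid).

**Proposition 1** *For $x\in\mathcal X(c)$, the following are equivalent: (a) $x$ is max-min fair; (b) every flow has a bottleneck; (c) $x$ has levels. Moreover, a max-min fair vector exists.*

In particular, max-min fair rates are positive. The only non-empty set that can be tight at a link is therefore $E_v$. Levels in a link network thus amount to one number $t_v\in(0,\infty]$ per link, such that

$$x_{uv}=\min(t_u,t_v),\qquad\text{and}\qquad x[E_v]=c_v\ \text{ whenever }t_v<\infty. \tag{2}$$

### 2.2 Sensitivity and Effective Conductance

Fix tolerances $\eta_v\in[0,\infty]$. Two capacity vectors $c,c'$ are *$\eta$-close* if

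$$\max(c_v/c'_v,\ c'_v/c_v)\le 1+\eta_v\quad\text{for all }v.$$

Thus $\eta_v=0$ means that the capacity of $v$ does not change, and $\eta_v=\infty$ means that it may change arbitrarily.

**Definition 3** *For a finitely supported $\varphi:V\to\mathbb R$, let*

$$\mathcal E_\eta(\varphi)=\sum_{e=uv}w_e(\varphi_u-\varphi_v)^2+\sum_v\eta_vW_v\varphi_v^2,$$

*with $\infty\cdot0=0$. The conductance $C_\eta(o)$ of a resource $o$ is the infimum of $\mathcal E_\eta(\varphi)$ over all such $\varphi$ with $\varphi_o=1$.*

By Dirichlet's principle, this is the effective conductance from $o$ to the ground in an electrical network. Each flow $e$ has conductance $w_e$, each resource $v$ is joined to the ground by a conductance $\eta_vW_v$, and infinity is grounded. The number $C_\eta(o)$ depends neither on the capacities nor on the functions $\rho_v$.

**Theorem 1** *Let $c,c'$ be $\eta$-close, and let $x,x'$ be max-min fair on $\mathcal X(c)$ and $\mathcal X(c')$ respectively. Put $a_e=\min(x_e,x'_e)$ and $b_e=\max(x_e,x'_e)$. For every resource $o$ and every $T\in(0,\infty)$,*

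$$\sum_{e\in E_o:\ a_e<T\le b_e}w_e\Big(1-\frac{a_e}{b_e}\Big)\ \le\ C_\eta(o). \tag{3}$$

*In a bipartite link network with $\eta_o=0$, the supremum of the left side over all such $c,c',x,x',T$ equals $C_\eta(o)$.*

The proof is given in Appendices A.2 and A.3. The left side of (3) adds up the relative changes of those flows at $o$ whose rates cross the value $T$. Taking $T=b_e$ gives a bound for each single flow:

$$1-\frac{a_e}{b_e}\le \frac{C_\eta(o)}{w_e}\qquad(e\in E_o). \tag{4}$$

The changes need not be small, and the two allocations may have entirely different bottlenecks.

### 2.3 Uniqueness and Recurrence

Suppose that $G$ is connected. The random walk on $G$ leaves $v$ along $e\in E_v$ with probability $w_e/W_v$. The network is *recurrent* if the walk returns to its starting point with probability one, and *transient* otherwise.

We use a standard fact [9, Chapter 2]. With all tolerances equal to zero, $C_0(o)=0$ for every $o$ in a recurrent network, and $C_0(o)>0$ for every $o$ in a transient one.

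**Theorem 2** *Let $G$ be connected.*

1. *If the network is recurrent, then $\mathcal X(c)$ has exactly one max-min fair vector for every $c$.*
2. *If it is a transient bipartite link network, then for every $\theta\in(0,1)$ there are capacities with $\theta W_v\le c_v\le W_v$ for which $\mathcal X(c)$ has at least two max-min fair vectors.*

*In particular, a connected bipartite link network has a unique max-min fair vector for all capacities if and only if it is recurrent.*

See Appendix A.3 for the proof. Finite graphs are recurrent, so part 1 contains the classical uniqueness statement for these networks.

By Pólya's theorem, the lattice $\mathbb Z^d$ with unit weights is recurrent exactly when $d\le2$. For $d\ge3$, part 2 shows that uniqueness can fail even when all link capacities are arbitrarily close to one another.

### 2.4 Mean-Square Stability and Utility Fairness

Theorem 1 concerns a prescribed place in the network. The average over all flows obeys a bound in which the shape of the graph plays no role.

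**Theorem 3** *Let $G$ be finite, let $c,c'$ be $\eta$-close, and let $x,x'$ be the corresponding max-min fair vectors. Then*

$$\sum_e w_e\frac{(x_e-x'_e)^2}{x_ex'_e}\le\sum_v\eta_vW_v. \tag{5}$$

*The inequality becomes false in general if the right side is multiplied by a constant smaller than 1.*

Write $W=\sum_ew_e$. If all tolerances equal $\eta$, the right side of (5) is $2\eta W$. The weighted mean-square relative change is then at most $2\eta$.

Now consider the utilities $f_m(s)=s^{1-m}/(1-m)$ of [11], with $m>1$, whose limit is also discussed in [13]. Theorem 3 gives a rate of convergence that is uniform over our finite link networks.

**Corollary 1** *In a finite link network, let $x$ be max-min fair and let $\hat x$ maximize $\sum_ew_ef_m(\hat x_e)$ on $\mathcal X(c)$. Then*

$$\Big(\frac1W\sum_ew_e\ln^2\frac{\hat x_e}{x_e}\Big)^{1/2}\le\sqrt{2\,(2^{1/m}-1)}+\frac{\ln2}{m}=O(m^{-1/2}).$$

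Both statements are proved in Appendix A.4.

## 3 Parallel Water-Filling

This section concerns link networks, which need not be bipartite. Ordinary water-filling may be unable to start on an infinite network, because there may be no first link to fill. We use a version in which all links act at once.

### 3.1 The Parallel Water-Filling (PWF) Algorithm

Each link keeps a lower and an upper estimate of its level. It computes its lower estimate from the upper estimates of its neighbours, and conversely. The scheme is related to advertised-rate protocols [7, 15] and to proposal algorithms for stable allocation [5]. Our contribution is its analysis.

1. let $U^0_v=\infty$ for all $v$
2. **for** $k=1,2,\dots$ **do**
3. $\quad$ for all $v$, let $L^k_v=\inf\{s\ge0:\ \sum_{e=uv\in E_v}w_e\min(s,U^{k-1}_u)\ge c_v\}$
4. $\quad$ for all $v$, let $U^k_v=\sup\{s\ge0:\ \sum_{e=uv\in E_v}w_e\min(s,L^{k}_u)\le c_v\}$
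5. $\quad$ give each flow $e=uv$ the rate $z^k_e=\min(L^k_u,L^k_v)$

Here $\inf\emptyset=\infty$. Each iteration takes two exchanges of messages between neighbours.

#### 3.1.1 Convergence

**Theorem 4** *Let $x$ be any max-min fair vector of a link network. Then $0<z^1\le z^2\le\dots\le x$, so every $z^k$ is feasible. If the network is finite, then*

$$\sum_{k\ge1}\ \frac1W\sum_ew_e\frac{(x_e-z^k_e)^2}{x_ez^k_e}\le2,$$

*and the $k$-th term of this series is at most $2/k$.*

The proof is in Appendix A.5. With unit weights, it follows that after $k$ iterations all but a fraction $2/(k\varepsilon^2)$ of the flows have at least $1-\varepsilon$ times their fair rate. This holds however long the chains of bottlenecks are.

#### 3.1.2 Numerical Example

The first example of [13] has three links of capacities $(7,3,8)$. One flow uses links 1 and 3, and the other uses links 2 and 3. The first iteration gives $L^1=(7,3,4)$, $U^1=(\infty,3,5)$ and $z^1=(4,3)$. The second gives $L^2=(\infty,3,5)$ and $z^2=(5,3)$, which is the max-min fair vector.

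### 3.2 Random Capacities

The capacities used in Theorem 2 to defeat uniqueness are arranged around a distinguished vertex. Statistically homogeneous capacities cannot have this effect.

A random connected link network with a root $o$ is *unimodular* [3] if

$$\mathbb E\sum_vF(o,v)=\mathbb E\sum_vF(v,o) \tag{6}$$

for every non-negative measurable function $F$ of the network and two of its vertices that is invariant under isomorphisms. Weights and capacities count as part of the network.

**Theorem 5** *A unimodular random link network with $\mathbb E\,W_o<\infty$ almost surely has exactly one max-min fair vector, and PWF converges to it coordinatewise. In particular, this holds on $\mathbb Z^d$ with unit weights, for every $d$ and every translation-invariant law of the capacities.*

The proof is in Appendix A.6. No independence or moment assumption is made on the capacities.

## 4 Example Scenarios

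### 4.1 Wireless Grids

Suppose that each node has one transceiver, which is available a fraction $c_v$ of the time. A one-hop flow $e$ with physical rate $R_e$ occupies both of its ends for a fraction $x_e/R_e$ of the time. On a bipartite graph, and with no other interference, these constraints describe the feasible set, as in [18]. This is a link network with $w_e=1/R_e$. The electrical resistance of a hop is its physical rate.

Take the grid $\mathbb Z^d$ with $R_e=1$. Allow arbitrary changes at distance $n$ or more from a node $o$, and none closer. Then $C_\eta(o)$ is the effective conductance from $o$ to distance $n$, whose order is classical [9, Chapter 2]. By Theorem 1, the worst relative change of a flow at $o$, taken over all capacities, lies between $C_\eta(o)/(2d)$ and $C_\eta(o)$.

| Grid | Worst relative change caused from distance $n$ |
|---|---|
| $d=1$ | $\Theta(1/n)$ |
| $d=2$ | $\Theta(1/\log n)$ |
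| $d\ge3$ | $\Theta(1)$ |

To determine its rates within a relative error $\varepsilon$, a node in the plane must therefore know the capacities up to distance $e^{\Theta(1/\varepsilon)}$ in the worst case. In three dimensions, for small $\varepsilon$, no distance suffices.

### 4.2 Access Networks

Suppose that every flow crosses one upstream access network, an uncongested core, and one downstream access network. Each access network has a single gateway, and may have any finite topology and use multi-path routing.

The maximum flow between the gateway and a set of users is a submodular function of that set, and it determines the feasible rates [10]. Each access network is therefore a single resource in the sense of (1), and Theorem 3 applies with unit weights. If each access network is slowed down by its own factor of at most $1+\eta$, the mean-square relative change of the end-to-end rates is at most $2\eta$.

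### 4.3 When the Criterion Does Not Apply

The converse in Theorem 2 needs bipartiteness. Replace every vertex of the infinite tree of degree 3 by a triangle, and attach the three tree edges to the three different corners.

**Proposition 2** *The resulting link network, with unit weights, is transient and has a unique max-min fair vector for all capacities.*

The proof is in Appendix A.7.

If a flow may use three links, uniqueness can fail even on a one-dimensional strip. For $i\ge0$ and $j\in\{1,2\}$, take a flow $(i,j)$ and a link $(i,j)$. This link has capacity $3+6\cdot2^{-i}$ and carries the flows $(i,j)$, $(i+1,1)$ and $(i+1,2)$. For any $s\in[-1,1]$, give both flows of index $i$ the rate

$$x_i=1+2^{-i}\big(3+(-1)^is\big).$$

Then $x_i+2x_{i+1}=3+6\cdot2^{-i}$ and $x_i\ge x_{i+1}$. Flow $(i,j)$ thus has the largest rate on the full link $(i,j)$. It can grow only at the expense of a flow that is no larger, so all these allocations are max-min fair.

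## 5 Conclusion

When every flow uses two resources, effective conductance limits how far max-min fair rates can move. For bipartite link networks it gives the exact worst case, and recurrence is exactly the condition for uniqueness under all capacities. The average flow in a finite network is stable on every graph.

Two questions remain open. We have no exact criterion for graphs that are not bipartite, where recurrence is sufficient but not necessary. We also do not know whether the exponents in Corollary 1 and Theorem 4 are the best possible.

## A Proofs

### A.1 Proof of Existence

Having a bottleneck is a condition on finitely many coordinates. This lets us pass from finite to infinite networks.

**Proof of Proposition 1:** *(a) implies (b).* Fix $e$, and obtain $y$ from $x$ by setting to zero every coordinate larger than $x_e$. Then $y$ is feasible. By Definition 1, any increase of $y_e$ makes it infeasible. Only finitely many constraints involve $e$, so $y[S]=c_v\rho_v(S)$ for some end $v$ of $e$ and some $S\subseteq E_v$ containing $e$. Let $S'=\{f\in S:x_f\le x_e\}$. Then $x[S']=y[S]\ge c_v\rho_v(S')$, so $S'$ is a bottleneck for $e$.

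*(b) implies (c).* A bottleneck $S$ for $e$ has $x[S]>0$, so $x_e>0$. If $S$ and $S'$ are tight at $v$, then

$$x[S\cup S']+x[S\cap S']=c_v\rho_v(S)+c_v\rho_v(S')\ge c_v\rho_v(S\cup S')+c_v\rho_v(S\cap S'),$$

so $S\cup S'$ is tight too.

Let $r_{ve}$ be the minimum of $\max_{f\in S}x_f$ over the sets $S\ni e$ that are tight at $v$, or $\infty$ if there is none. Then $r_{ve}\ge x_e$, with equality at an end where $e$ has a bottleneck. The set $\{e\in E_v:r_{ve}\le s\}$ is the union of the tight sets on which $x\le s$, so it is tight.

*(c) implies (a).* Let $y$ be feasible with $y_e>x_e$. Choose $v$ with $r_{ve}=x_e$. The set $S=\{f\in E_v:r_{vf}\le x_e\}$ contains $e$ and is tight, so $y[S]\le x[S]$. Hence some $f\in S$ has $y_f<x_f\le r_{vf}\le x_e$.

*Existence.* Take finite sets of flows $E_n$ increasing to $E$. The network restricted to $E_n$ has a non-empty compact convex feasible set in finite dimension. It therefore has a max-min fair vector $x^n$ [13, Theorem 1], which we extend by zero.

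Each coordinate is bounded, and each flow has only finitely many possible bottlenecks. By a diagonal argument, there is a subsequence along which every coordinate converges and every flow eventually has a fixed bottleneck at a fixed end. The limit is feasible and satisfies (b).

q.e.d.

### A.2 Proof of The Conductance Bound

The idea is to compare the levels of the two allocations. At a resource, the flows whose level has risen cannot gain in total, unless the capacity has risen. Yet a flow that gains must have had its level raised at its old bottleneck. We weight these two observations by the reciprocal of the level and add them.

Throughout this section, $x$ and $x'$ are max-min fair for $\eta$-close capacities $c$ and $c'$, with levels $r$ and $r'$. We put $\delta=x-x'$.

The first lemma is a form of the substitutes property of polymatroids (compare [12]). We give a direct proof.

**Lemma 1** *Fix $v$ and a finite $s$, and let $D=\{e\in E_v:\ r'_{ve}\le s,\ r'_{ve}<r_{ve}\}$. Then $x[D]/c_v\le x'[D]/c'_v$.*

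**Proof:** Write $\rho=\rho_v$, $p(S)=x[S]/c_v$ and $p'(S)=x'[S]/c'_v$. Both $p$ and $p'$ are at most $\rho$.

Let $s_1<\dots<s_n$ be the values, not exceeding $s$, taken by $r$ or $r'$ at $v$. If there are none, $D$ is empty. Otherwise put

$$A_i=\{e\in E_v:r'_{ve}\le s_i\},\qquad B_i=\{e\in E_v:r_{ve}\le s_i\},$$

with $A_0=\emptyset$ and $B_{n+1}=E_v$. For $1\le i\le n$, Definition 2 gives $p'(A_i)=\rho(A_i)$ and $p(B_i)=\rho(B_i)$.

Sorting $D$ by the value of $r$ partitions it into the sets $(A_i\cap B_{i+1})\setminus B_i$, for $1\le i\le n$. By tightness of $B_i$ and submodularity,

$$p\big((A_i\cap B_{i+1})\setminus B_i\big)\le\rho\big(B_i\cup(A_i\cap B_{i+1})\big)-\rho(B_i)\le\rho(A_i\cap B_{i+1})-\rho(A_i\cap B_i).$$

Hence $p(D)\le K$, where

$$K=\sum_{i=1}^n\big[\rho(A_i\cap B_{i+1})-\rho(A_i\cap B_i)\big].$$

Sorting $D$ by the value of $r'$ partitions it into the sets $A_i\setminus(A_{i-1}\cup B_i)$. By tightness of $A_i$ and submodularity,

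$$\begin{aligned}p'\big(A_i\setminus(A_{i-1}\cup B_i)\big)&\ge\rho(A_i)-\rho\big(A_{i-1}\cup(A_i\cap B_i)\big)\\&\ge\rho(A_i)-\rho(A_{i-1})-\rho(A_i\cap B_i)+\rho(A_{i-1}\cap B_i).\end{aligned}$$

Since $A_0=\emptyset$ and $A_n=A_n\cap B_{n+1}$, the right sides add up to $K$. Thus $p'(D)\ge K\ge p(D)$.

q.e.d.

Fix $T\in(0,\infty]$. Let $g(s)=1/s$ for $s<T$, and $g(s)=0$ for $T\le s\le\infty$. Define

$$\psi_{ve}=\begin{cases}g(r'_{ve})&\text{if }r'_{ve}<r_{ve},\\-g(r_{ve})&\text{if }r_{ve}<r'_{ve},\\0&\text{otherwise.}\end{cases}$$

Exchanging the two allocations changes the signs of both $\delta$ and $\psi$, so it leaves $\delta_e\psi_{ve}$ unchanged. We bound these products from above at a resource, and from below along a flow.

**Lemma 2** *If $\eta_v<\infty$, then $\sum_{e\in E_v}w_e\delta_e\psi_{ve}\le\eta_vW_v$.*

**Proof:** Let $P=\{e\in E_v:r'_{ve}<r_{ve}\}$. By Lemma 1, for every finite $s$,

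$$\sum_{e\in P:\ r'_{ve}\le s}w_e(\delta_e-\eta_vx'_e)\le0.$$

The function $g$ is non-negative and non-increasing. On the finite set $P$, the function $e\mapsto g(r'_{ve})$ is therefore a non-negative combination of indicators of sets $\{e:r'_{ve}\le s\}$. Hence

$$\sum_{e\in P}w_e\delta_e\psi_{ve}\le\eta_v\sum_{e\in P}w_ex'_e\,g(r'_{ve})\le\eta_v\sum_{e\in P}w_e,$$

where the last step uses $x'_e\le r'_{ve}$. By symmetry, the same bound holds for the disjoint set $\{e\in E_v:r_{ve}<r'_{ve}\}$. Add the two bounds.

q.e.d.

**Lemma 3** *The ends of any flow $e$ can be named $u$ and $v$ so that*

$$\delta_e\psi_{ue}=(b_e-a_e)\,g(a_e),\qquad\delta_e\psi_{ve}\ge-(b_e-a_e)\,g(b_e).$$

**Proof:** This is clear if $\delta_e=0$. Otherwise, by symmetry, assume $x'_e=a_e<b_e=x_e$. Choose $u$ with $r'_{ue}=a_e$. Since $r_{ue}\ge b_e$, we have $\psi_{ue}=g(a_e)$. At the other end, either $\psi_{ve}\ge0$ or $\psi_{ve}=-g(r_{ve})\ge-g(b_e)$.

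q.e.d.

We now sum against $\varphi^2$. Testing with $\varphi^2$ divided by the solution is a classical device for positive superharmonic functions, and (7) below is the discrete Picone identity.

**Proof of inequality (3):** If $C_\eta(o)=\infty$, there is nothing to prove. Otherwise take a finitely supported $\varphi$ with $\varphi_o=1$ and $\mathcal E_\eta(\varphi)<\infty$. Then $\eta$ is finite on the support of $\varphi$.

Multiply Lemma 2 by $\varphi_v^2$ and sum over this support. Group the terms by flows, apply Lemma 3, and add $\sum_{e=uv}w_e(\varphi_u-\varphi_v)^2$ to both sides. All sums have finitely many non-zero terms. We obtain $\sum_ew_eJ_e\le\mathcal E_\eta(\varphi)$, where, with the ends named as in Lemma 3,

$$J_e=(b_e-a_e)\big(\varphi_u^2\,g(a_e)-\varphi_v^2\,g(b_e)\big)+(\varphi_u-\varphi_v)^2.$$

For positive $a,b$ we have

$$(b-a)\Big(\frac{\varphi_u^2}{a}-\frac{\varphi_v^2}{b}\Big)+(\varphi_u-\varphi_v)^2=\frac{(b\varphi_u-a\varphi_v)^2}{ab}\ge0. \tag{7}$$

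There are three cases.

- If $T\le a_e$, then $J_e=(\varphi_u-\varphi_v)^2\ge0$.
- If $b_e<T$, then $J_e\ge0$ by (7).
- If $a_e<T\le b_e$, then $J_e=(b_e-a_e)\varphi_u^2/a_e+(\varphi_u-\varphi_v)^2$. This is at least $\varphi_u^2(1-a_e/b_e)$. By (7), it is also at least $\varphi_v^2(1-a_e/b_e)$.

So every $J_e$ is non-negative, and $J_e\ge1-a_e/b_e$ for each flow in the sum (3). Taking the infimum over $\varphi$ gives (3).

q.e.d.

### A.3 Proof of Sharpness and of The Uniqueness Criterion

We generalize the example of Section 1.4. Given a positive function on a bipartite graph, every flow can take its rate from its left end, or every flow from its right end.

**Lemma 4** *Consider a link network with bipartition $V_1,V_2$. Let $H:V\to(0,\infty)$ satisfy*

$$M_v:=\sum_{e=uv\in E_v}w_eH_u\le(1+\eta_v)W_vH_v\quad\text{for all }v. \tag{8}$$

*Let $x_e$ be the value of $H$ at the end of $e$ in $V_1$. Let $c_v=W_vH_v$ on $V_1$ and $c_v=\max(M_v,W_vH_v)$ on $V_2$. Define $x'$ and $c'$ by exchanging $V_1$ and $V_2$. Then $c,c'$ are $\eta$-close, and $x,x'$ are max-min fair for $c,c'$ respectively.*

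**Proof:** Closeness follows from (8). Under $x$, a link in $V_1$ has load $W_vH_v=c_v$, and a link in $V_2$ has load $M_v\le c_v$. So $x$ is feasible, and (2) holds with $t=H$ on $V_1$ and $t=\infty$ on $V_2$. The argument for $x'$ is symmetric.

q.e.d.

**Proof of the equality in Theorem 1:** Take finite sets $K_n\ni o$ increasing to $\{v:\eta_v<\infty\}$. Let $h^n$ minimize $\mathcal E_\eta$ among the functions supported on $K_n$ with value 1 at $o$. Truncation to $[0,1]$ does not increase $\mathcal E_\eta$, so a minimizer exists with values in $[0,1]$.

At each $v\in K_n\setminus\{o\}$, minimality gives

$$\sum_{e=uv\in E_v}w_eh^n_u=(1+\eta_v)W_vh^n_v. \tag{9}$$

Summing by parts and using $\eta_o=0$, we get

$$\mathcal E_\eta(h^n)=\sum_{e=ou\in E_o}w_e(1-h^n_u).$$

These numbers decrease to $C_\eta(o)$. Let $h$ be a coordinatewise limit of a subsequence of the $h^n$. Then $0\le h\le1$ and $h_o=1$. Moreover, $h$ satisfies (9) at every $v\ne o$ with $\eta_v<\infty$, and

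$$C_\eta(o)=\sum_{e=ou\in E_o}w_e(1-h_u).$$

For $\theta\in(0,1)$, put $H=\theta+(1-\theta)h$. Condition (8) holds at $o$ because $H\le1=H_o$. It is trivial where $\eta_v=\infty$, and elsewhere it follows from (9).

Apply Lemma 4 with $o\in V_1$. A flow $e=ou$ has $x_e=1$ and $x'_e=H_u$. With $T=1$, the left side of (3) equals

$$\sum_{e=ou\in E_o}w_e(1-H_u)=(1-\theta)\,C_\eta(o). \tag{10}$$

Let $\theta\to0$.

q.e.d.

**Proof of Theorem 2:** Existence is Proposition 1. In a recurrent network, apply (4) with $c=c'$ and $\eta=0$. Since $C_0(o)=0$ for every $o$, any two max-min fair vectors coincide.

In a transient bipartite link network, use the preceding construction with $\eta=0$. By (8), $c_v=c'_v=W_vH_v$, which lies between $\theta W_v$ and $W_v$. Since $C_0(o)>0$, equation (10) shows that $x\ne x'$.

q.e.d.

### A.4 Proof of Mean-Square Stability

**Proof of Theorem 3:** Take $T=\infty$. Since $(b-a)(1/a-1/b)=(b-a)^2/(ab)$, summing Lemma 3 over the flows gives

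$$\sum_ew_e\frac{(x_e-x'_e)^2}{x_ex'_e}\le\sum_v\sum_{e\in E_v}w_e\delta_e\psi_{ve}. \tag{11}$$

Lemma 2 now gives (5).

For the constant, take the path with vertices $0,\dots,n$ and unit weights. Let $H_j=\lambda^j$ with $\lambda>1$, and put $\kappa=(\lambda-1)^2/\lambda$. Condition (8) holds with $\eta_0=\lambda-1$, $\eta_n=0$, and $\eta_j=\kappa/2$ at the other vertices. For the allocations of Lemma 4, the left side of (5) is $n\kappa$ and the right side is $(n-1)\kappa+\lambda-1$. Their ratio tends to 1 as $n\to\infty$.

q.e.d.

For the corollary, we show that the utility-fair vector is close to the max-min fair vector of slightly larger capacities.

**Proof of Corollary 1:** The vector $\hat x$ is positive. The Karush–Kuhn–Tucker conditions give prices $p_v\ge0$ such that $\hat x_e^{-m}=p_u+p_v$ for $e=uv$, and such that $\hat x[E_v]=c_v$ whenever $p_v>0$.

Put $t_v=p_v^{-1/m}\in(0,\infty]$ and $y_e=\min(t_u,t_v)$. Then

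$$\hat x_e\le y_e\le2^{1/m}\hat x_e.$$

Let $c'_v=\max(c_v,y[E_v])$, so that $c_v\le c'_v\le2^{1/m}c_v$. If $t_v<\infty$, then $y[E_v]\ge c_v$, and so $y[E_v]=c'_v$. By (2), $y$ is max-min fair for $c'$.

Theorem 3 and the inequality $\ln^2s\le(s-1)^2/s$ give

$$\frac1W\sum_ew_e\ln^2(y_e/x_e)\le2\,(2^{1/m}-1).$$

Since $|\ln(\hat x_e/y_e)|\le(\ln2)/m$, the triangle inequality completes the proof.

q.e.d.

### A.5 Proof of Convergence of PWF

At each iteration, the estimates are the exact levels of a doubled network in which some capacity is left unused. We bound the error by the unused capacity, and show that these bounds telescope.

**Proof of Theorem 4:** Steps 3 and 4 both reverse the order of their inputs, and $U^1\le U^0$. By induction, $L^k$ is non-decreasing and $U^k$ is non-increasing in $k$. Also $L^1_v=c_v/W_v>0$.

Let $t$ be levels for $x$, as in (2). Suppose that $U^{k-1}\ge t$, which is true for $k=1$. If $t_v<\infty$, then

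$$\sum_{e=uv\in E_v}w_e\min(t_v,U_u^{k-1})\ge x[E_v]=c_v.$$

Hence $L^k\le t$. For every finite $s\le t_v$ we then have

$$\sum_{e=uv\in E_v}w_e\min(s,L^k_u)\le x[E_v]\le c_v,$$

so $U^k\ge t$. Thus $L^k\le t\le U^k$ for all $k$, which proves the first claim.

The sums in steps 3 and 4 are continuous in $s$. Therefore

$$\sum_{e=uv\in E_v}w_e\min(L^k_v,U^{k-1}_u)\le c_v,\quad\text{with equality if }L^k_v<\infty, \tag{12}$$

$$\sum_{e=uv\in E_v}w_e\min(U^k_v,L^{k}_u)\le c_v,\quad\text{with equality if }U^k_v<\infty. \tag{13}$$

Now let $G$ be finite. The doubled network has two links $v^-,v^+$ for each $v$. For each $e=uv$, it has two flows $v^-u^+$ and $u^-v^+$, both of weight $w_e$. We compare two allocations on this network.

The first gives rate $x_e$ to both copies of $e$. It is max-min fair when both copies of $v$ have capacity $c_v$, and its level at both copies is $t_v$.

The second gives the flow $v^-u^+$ the rate $\min(L_v^k,U_u^k)$, which is finite by (13). Let $\ell_v^k$ be its load at $v^-$. By (12) and $U^k\le U^{k-1}$, we have $\ell^k_v\le c_v$. Give $v^-$ capacity $\ell_v^k$ and $v^+$ capacity $c_v$. By (13) and (2), this allocation is max-min fair, with levels $L_v^k$ at $v^-$ and $U_v^k$ at $v^+$.

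Apply (11) to these two allocations. The term of $v^+$ on the right is at most 0, by Lemma 2. The term of $v^-$ is 0 if $L_v^k=t_v$, and is $(x[E_v]-\ell_v^k)/L^k_v$ otherwise.

On the left, consider $e=uv$ with $L^k_v\le L^k_u$. Since $L_u^k\le U_u^k$, the copy $v^-u^+$ has rate $z_e^k$ in the second allocation. Keeping only this copy of each flow, and writing $1/\infty=0$, we get

$$\sum_ew_e\frac{(x_e-z_e^k)^2}{x_ez_e^k}\le\sum_v\frac{c_v-\ell_v^k}{L_v^k}. \tag{14}$$

If $L_v^{k+1}<\infty$, then

$$\min(L_v^k,U_u^k)\ge\frac{L_v^k}{L_v^{k+1}}\min(L_v^{k+1},U_u^k),$$

so (12) gives $\ell_v^k\ge c_vL_v^k/L_v^{k+1}$. Hence

$$\frac{c_v-\ell_v^k}{L_v^k}\le\frac{c_v}{L_v^k}-\frac{c_v}{L_v^{k+1}}.$$

This inequality also holds if $L_v^{k+1}=\infty$.

Summing (14) over $k$ therefore gives at most $\sum_vc_v/L_v^1=\sum_vW_v=2W$. Finally, the left side of (14) is non-increasing in $k$, because $z^k\le z^{k+1}\le x$. Its $k$-th value is thus at most $2W/k$.

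q.e.d.

### A.6 Proof of Uniqueness for Random Capacities

In the limit, PWF proposes two rates for each flow, one from each end. We use (6) to show that they agree. Anantharam and Salez [4] use unimodularity in a similar way for balanced loads.

**Proof of Theorem 5:** Let $L=\lim L^k$ and $U=\lim U^k$, so that $0<L\le U$. These limits are measurable and invariant under isomorphisms of the network.

For neighbours $u,v$, put $y_{vu}=\min(L_v,U_u)$. Passing to the limit in (12) and (13), we find that these numbers are finite and that

$$\sum_{e=uv\in E_v}w_ey_{vu}\le c_v,\qquad\sum_{e=uv\in E_v}w_ey_{uv}\le c_v, \tag{15}$$

with equality in the first relation whenever $L_v<\infty$.

For $e=uv$, define $\mu_e(v)=w_e(y_{uv}-y_{vu})/L_v$, which is 0 if $L_v=\infty$. It has three properties.

- By (15), $\sum_{e\in E_v}\mu_e(v)\le0$.
- Since $y_{vu}\le L_v$, we have $\mu_e(v)\ge-w_e$.
- We have $\mu_e(u)+\mu_e(v)\ge0$, with equality only if $y_{uv}=y_{vu}$.

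To check the third, assume $L_v\le L_u$. Then $y_{vu}=L_v\le y_{uv}\le L_u$, and

$$\mu_e(u)+\mu_e(v)=w_e(y_{uv}-y_{vu})\Big(\frac1{L_v}-\frac1{L_u}\Big).$$

Both differences are non-negative, and the second is positive whenever the first is.

Apply (6) to the non-negative function $F(v,u)=\sum_{e=uv}(\mu_e(v)+w_e)$, where the sum is over the flows joining $u$ and $v$. By the first property, the common value of the two sides is at most $\mathbb E\,W_o<\infty$. Adding the two sides and subtracting $2\,\mathbb E\,W_o$ gives

$$\mathbb E\sum_{e=ou\in E_o}\big(\mu_e(o)+\mu_e(u)\big)\le0.$$

So, almost surely, $y_{ou}=y_{uo}$ for all neighbours $u$ of the root. Apply (6) again, with $F(v,u)$ the indicator that this property fails at $v$. It follows that almost surely it fails nowhere.

Let $z=\lim z^k$. We now have $z_e=\min(L_u,L_v)=y_{uv}=y_{vu}$ for every $e=uv$. By (15) and (2), $z$ is max-min fair, with levels $L$. Any max-min fair vector $x$ satisfies $x\ge z$, by Theorem 4. Definition 1, applied to $z$, then forces $x=z$.

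On $\mathbb Z^d$, translation invariance gives $\mathbb E F(0,v)=\mathbb E F(-v,0)$. Summing over $v$ gives (6).

q.e.d.

### A.7 Proof of Uniqueness on The Tree of Triangles

On a tree, a difference between two allocations can split and become smaller as it moves outwards. We show that it cannot become smaller in crossing a triangle.

**Proof of Proposition 2:** The graph contains an infinite binary tree with each edge subdivided once, so it is transient. Call the edges outside the triangles *bridges*.

Suppose that $x\ne x'$ are max-min fair for the same capacities, with levels $t,t'$ as in (2), and put $\delta=x-x'$. If $\delta$ vanished on all bridges, then Lemmas 2 and 3, with $T=\infty$ and summed over the corners of one triangle, would show that it vanishes on that triangle too. So, after exchanging $x$ and $x'$ if necessary, some bridge $e$ has $\delta_e>0$.

Choose an end $u$ of $e$ with $t'_u=x'_e$. Then $t'_u<t_u$. Name the other corners of its triangle $v$ and $q$ so that $\delta_{uv}\le\delta_{uq}$. Link $u$ is full under $x'$, so

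$$\delta_e+\delta_{uv}+\delta_{uq}\le0.$$

Hence $\delta_{uv}<0$. Thus $x_{uv}<x'_{uv}\le t'_u<t_u$, which forces $t_v=x_{uv}<x'_e$.

In particular, link $v$ is full under $x$. If $f$ is the bridge at $v$, then $\delta_f+\delta_{uv}+\delta_{vq}\ge0$. Combining the two inequalities gives

$$\delta_f\ge\delta_e+\delta_{uq}-\delta_{vq}.$$

We claim that $\delta_{vq}\le\delta_{uq}$. Since $t_v<t_u$, we have $x_{vq}\le x_{uq}$, which proves the claim when $x'_{vq}\ge x'_{uq}$. Otherwise $t'_v<\min(t'_u,t'_q)$, so $x'_{vq}=x'_{uv}$. As $x_{vq}\le t_v=x_{uv}$, we then get $\delta_{vq}\le\delta_{uv}\le\delta_{uq}$.

We have found a bridge $f$ with $\delta_f\ge\delta_e$ and $x_f\le t_v<x_e-\delta_e$. Repeating the argument gives an infinite sequence of bridges whose rates fall by at least $\delta_e$ at each step. This is impossible, since rates are non-negative.

q.e.d.
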